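# INTERLACING RANDOM PROBABILITIES AND CONJUGATE INDEPENDENCE OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

Suppose that a random probability is a function of independent pieces which remain independent given an observation. Tailfree and neutral random probabilities are of this kind. We determine the structure of all such systems when the prior has large support and each piece has finite rank. The second condition is automatic on a finite sample space, and a continuity condition is added if support is meant in the weak topology. There is always a tree, but the conditional distribution at a node can be shared among several pieces, in two ways. One of them gives a new class of nonparametric priors, in which the zeros of the Cauchy transform of a probability on a compact Lebesgue null set are independent. This class is closed under sampling and has explicit posteriors. If each zero has full support, the prior has full weak support and the posterior is weakly consistent at every distribution. Some of these priors select densities and are tailfree for no tree of partitions.

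*Key words and phrases.* Random probabilities, posterior distributions, tailfree, neutral, interlacing, Cauchy transform, consistency.

**1. Introduction and summary.** The tailfree priors of Freedman (1963) and Fabius (1964), the Dirichlet process of Ferguson (1973) and the neutral priors of Doksum (1974) rest on one device. The random probability $P$ is built from independent pieces, and Bayes' theorem acts on each piece separately. Under mild positivity conditions, a tailfree prior then has three properties:

(a) its support is large,

(b) its posterior is of the same kind and is found one piece at a time, and

(c) its posterior is consistent at every distribution.

Doksum (1974, Section 2) remarked that other kinds of independence might also deliver (a) and (b). This paper asks what those kinds are.

In the later constructions known to us, such as those of Mauldin, Sudderth and Williams (1992), Balan (2004) and James (2006), the independent pieces are still conditional probabilities along nested sets. Lijoi, Prünster and Zhang (2026) give a recent survey. The characterization theorems of Fabius (1973), Geiger and Heckerman (1997), Walker and Muliere (1999) and Bobecka and Wesołowski (2007) begin with prescribed conditional probabilities or counts, and identify the prior. Here the pieces themselves are unknown.

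Conditional probabilities are not the only possibility. On three points, put

$$P=\big(\tfrac12(1-U)(1+V),\ UV,\ \tfrac12(1+U)(1-V)\big),\qquad 0<U,V<1. \tag{1.1}$$

Every positive probability vector is obtained exactly once. Each entry is a function of $U$ times a function of $V$, so prior independence of $U$ and $V$ survives any sample. If the three points are placed at $-1,0,1$, then $-U$ and $V$ are the zeros of $\int (z-x)^{-1}P(dx)$.

Section 2 contains the main result, Theorem 2.1. A piece has *finite rank* if its posterior laws given one observation span a finite dimensional space. Suppose that all pieces have finite rank and that the support is large in the sense of Definition 2.2. Then $P$ is built on a tree with two kinds of nodes.

- At a *split node*, a finite conditional distribution is divided into its likelihood projection on a linear family and the residual likelihood ratio.
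- At an *interlacing node*, the conditional distribution is divided into the zeros of a Cauchy transform, of which there may be infinitely many.

No densities or smooth parametrization are assumed, and $P$ need not be dominated. In the classical constructions every node is given whole to a single piece.

Sections 3 and 4 study one infinite interlacing node. The resulting *interlacing processes* have the following properties.

(a′) If each zero has full support, every distribution on the sample space is in the weak support (Proposition 3.1).

(b′) The posterior is an interlacing process, obtained by multiplying the law of each zero by $\prod_i|X_i-s|$ and normalizing (Corollary 4.1).

(c′) Under the condition in (a′), the posterior is weakly consistent at every distribution (Theorem 4.2).

(d′) The process can be chosen to have all these properties, to select densities on $[0,1]$, and to admit no nontrivial set $A$ with $P(A)$ independent of $P(\cdot\mid A)$ (Examples 3.1 and 3.2).

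Pieces of infinite rank are not classified. In particular, a process neutral to the right in continuous time is in general covered only after the data are grouped into intervals.

Several ingredients are classical.

- Factorization of a likelihood over parameters is the L-independence of Barndorff-Nielsen (1978).
- The description of a measure by interlacing zeros is the Markov–Krein correspondence; see Krein and Nudel'man (1977) and Kerov (1998). It enters Bayesian theory in a different role in Cifarelli and Regazzini (1990).
- The orthogonal functions at an interlacing node are of the type studied by Clark (1972), and (2.2) below is the multiplicative orthogonality of Alexits (1961).
- Split nodes use the geometry of mixture likelihoods (Lindsay (1983)).

Two earlier classifications are close in spirit, although neither is used here. On a finite space with pieces of rank one, the substitution $p_i=y_i^2$ turns our list into the list of separable coordinates on the sphere of Kalnins and Miller (1986); see also Schöbel and Veselov (2015). The zeros then become Jacobi's elliptic coordinates. Mirandola and Zémor (2015) study pairs of linear codes whose product has small dimension, a condition related to (2.3).

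**2. Conjugate independence.** Let $(\mathscr X,\mathscr A)$ be a standard Borel space. The *pieces* $V_1,V_2,\dots$ are a finite or infinite sequence of independent random elements with laws $\mu_1,\mu_2,\dots$. Let $P$ be a probability on $\mathscr A$ depending measurably on the pieces. Given the pieces, $X_1,X_2,\dots$ are independent with law $P$.

We write $Qf=\int f\,dQ$ and $\beta=EP$. In this section functions and sets are identified modulo $\beta$-null sets, and orthogonality refers to $L^2(\beta)$.

DEFINITION 2.1. The pieces are *conjugate* if they are conditionally independent given $X_1$. The *rank* of $V_j$ is the dimension of

$$H_j=\{E[g(V_j)\mid X_1=\cdot\,]:\ g\text{ bounded},\ Eg(V_j)=0\}.$$

The levels of a process that is tailfree for a tree of partitions are conjugate. They have finite rank, since the posterior of a level depends on $X_1$ only through its cell in a finite partition. On a finite space every piece has finite rank.

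DEFINITION 2.2. Let $\mathscr C$ be the class of bounded measurable functions. If $\mathscr X$ is Polish and the members of every $H_j$ have bounded continuous versions, $\mathscr C$ may instead be the class of bounded continuous functions. $P$ has *large support* if

$$\Pr\{|Pf_i-Qf_i|<\varepsilon,\ i=1,\dots,r\}>0$$

for every probability $Q\ll\beta$, all $f_1,\dots,f_r\in\mathscr C$ and all $\varepsilon>0$.

LEMMA 2.1. *Let the pieces be conjugate and of finite rank. There are random functions $\eta_j\in H_j$, with $\eta_j$ depending only on $V_j$ and $1+\eta_j\ge0$, such that for every finite nonempty $J$,*

$$E[P\mid V_j,\ j\in J]=\prod_{j\in J}(1+\eta_j)\,\beta, \tag{2.1}$$

$$\beta\Big(\prod_{j\in J}h_j\Big)=0\qquad\text{for all }h_j\in H_j. \tag{2.2}$$

PROOF. Let $(h_{jl})_l$ be an orthonormal basis of $H_j$, and put $\eta_j=\sum_lE[h_{jl}(X_1)\mid V_j]\,h_{jl}$. Expansion in this basis gives $E[g(V_j)\mid X_1=x]=E[g(V_j)(1+\eta_j(x))]$. Thus $(V_j,X_1)$ has density $1+\eta_j$ with respect to $\mu_j\times\beta$, and conditional independence gives (2.1). If $h_j$ arises from $g_j$, the left side of (2.2) equals $E\prod g_j(V_j)=0$. ∎

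A family of finite dimensional spaces of bounded functions with mean zero will be called a *closed system* if, for distinct members $W$ and $W'$,

$$xy\in W+W'\qquad\text{for all }x\in W,\ y\in W'. \tag{2.3}$$

By induction, a product of functions from distinct members lies in the sum of those members, and so has mean zero. In particular the members are orthogonal.

Let $D(W)=\{y\in W:\operatorname{ess\,inf}(1+y)>0\}$. This set is open in $W$ and convex. It is bounded, because $\beta|y|\le2$ on it. Its closure is $\bar D(W)=\{y\in W:1+y\ge0\}$.

LEMMA 2.2. *Let $W_1,\dots,W_r$ be distinct members of a closed system, with sum $W$. The map $(y_a)\mapsto\prod_a(1+y_a)$ is a diffeomorphism of $\prod_aD(W_a)$ onto $1+D(W)$. It maps $\prod_a\bar D(W_a)$ onto $1+\bar D(W)$.*

PROOF. Let $F=\prod(1+y_a)$. The differential sends $(w_a)$ to $F\sum_aw_a/(1+y_a)$. The summands are orthogonal in $L^2(F\beta)$, so the differential is injective. It is invertible because the dimensions agree.

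If some $1+y_a$ has essential infimum zero, so has $F$. The map is therefore a proper local diffeomorphism, and hence a covering. A covering of a convex set by a connected set is one to one. The last assertion follows by compactness. ∎

A *gap* of a closed set $K\subset\mathbb R$ is a bounded component of its complement. For a probability $\nu$ carried by $K$, let

$$G_\nu(z)=\int(z-x)^{-1}\nu(dx).$$

This function is strictly decreasing on each gap, and all its zeros in $\mathbb R\setminus K$ lie in gaps.

LEMMA 2.3. *Let $m$ be a zero of $G_\nu$ in a gap, and let $s$ lie in the closure of that gap. Then $\nu'(dx)=\dfrac{x-s}{x-m}\,\nu(dx)$ is a probability, and $G_{\nu'}(z)=\dfrac{z-s}{z-m}\,G_\nu(z)$.*

PROOF. The density equals $1+(m-s)/(x-m)$. It is nonnegative on $K$ and has integral one. Now integrate

$$\frac1{(x-m)(z-x)}=\frac1{z-m}\Big(\frac1{z-x}+\frac1{x-m}\Big)$$

and use $G_\nu(m)=0$. ∎

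DEFINITION 2.3. A *tree system* consists of a countable family of non-null sets, called *nodes*, any two of which are nested or disjoint, together with the following data. Each node $A$ carries a statistic $t_A:A\to\mathbb R$ which is constant on every node properly contained in $A$. It also carries spaces of functions, called its *blocks*, in one of two ways.

(i) *Split node.* The statistic $t_A$ takes finitely many values. There are two blocks, and their orthogonal sum is the space of all functions $g(t_A)1_A$ with mean zero.

(ii) *Interlacing node.* The law $\nu$ of $t_A$ under $\beta(\cdot\mid A)$ has a Lebesgue null support, and $G_\nu$ has a zero $m$ in every gap of this support. The blocks are the lines spanned by the functions $1_A/(t_A-m)$.

The blocks of a tree system form a closed system. For two blocks of a split node, (2.3) follows from orthogonality. For two blocks of an interlacing node it follows from partial fractions. For blocks of different nodes, the product is zero or a multiple of one of the factors.

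THEOREM 2.1. *Suppose that the pieces are conjugate and of finite rank, and that $P$ has large support. Then there are a tree system, a finite-to-one assignment $W\mapsto j(W)$ of its blocks to pieces, and random functions $\zeta_W\in\bar D(W)$ depending only on $V_{j(W)}$, such that*

$$E[P\mid V_1,\dots,V_N]=\prod_{j(W)\le N}(1+\zeta_W)\,\beta\qquad\text{for all }N. \tag{2.4}$$

*In particular $P(B)$ is almost surely the limit of the mass given to $B$ by the right side.*

*Conversely, the pieces of any random probability with such a representation are conjugate and of finite rank.*

PROOF. For the converse, (2.4) says that the joint density of $(V_1,\dots,V_N,X_1)$ is a product of functions of the pairs $(V_j,X_1)$. This gives conjugacy. Taking expectations in (2.4) shows that the $j$th of these functions has mean one for almost every $x$. Hence $H_j$ lies in the sum of the blocks assigned to $j$.

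For the direct part, let $\mathscr F$ be the set of finite products $\prod_j(1+y_j)$ with $y_j\in\bar D(H_j)$. By (2.2) these are probability densities. From (2.1), martingale convergence and large support we obtain

$$(Qf_1,\dots,Qf_r)\ \text{lies in the closure of}\ \{(\beta(Ff_1),\dots,\beta(Ff_r)):F\in\mathscr F\} \tag{2.5}$$

whenever $Q\ll\beta$ and $f_1,\dots,f_r\in\mathscr C$. Large support is used only through (2.5).

*Step 1. The $H_j$ form a closed system.* Fix $j\ne l$, $h\in H_j$ and $h'\in H_l$. Let $f$ be $hh'$ minus its projection on $H_j+H_l$. By (2.2), $\beta f=0$. For small $\varepsilon>0$, the probability $Q=(1+\varepsilon f)\beta$ is equivalent to $\beta$ and annihilates $H_j$ and $H_l$.

Let $u:\mathscr X\to\mathbb R^d$ list bases of $H_j$ and $H_l$, and let $Y$ be the compact support of $\beta u^{-1}$. We regard members of $H_j$ and $H_l$ as linear functions on $Y$. By (2.5) there are $F_n\in\mathscr F$ with $(F_n\beta)u^{-1}\to Qu^{-1}$ weakly.

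Write $F_n=(1+y_n)(1+y_n')r_n$, separating the factors with indices $j$ and $l$. By (2.2), $r_n\beta$ is a probability which annihilates $H_j$, $H_l$ and their products. Along a subsequence, $y_n\to y$, $y_n'\to y'$ and $(r_n\beta)u^{-1}\to R$. The limit $R$ annihilates the same functions, and

$$Qu^{-1}=(1+y)(1+y')R,\qquad 1+y\ge0\ \text{ and }\ 1+y'\ge0\ \text{ on }Y.$$

It follows that $0=Qy=R(y^2(1+y'))$. Since $1+y$ is bounded, $Q(y^2)=0$, and so $y=0$. Likewise $y'=0$. Therefore

$$0=R(hh')=Q(hh')=\varepsilon\beta(f^2),$$

which proves (2.3).

Consequently $\mathscr F\subset1+\sum_jH_j$. A second use of (2.5) now gives

$$f\in\mathscr C,\quad f\perp1,\quad f\perp H_j\text{ for all }j\quad\Longrightarrow\quad f=0. \tag{2.6}$$

*Step 2. Irreducible blocks.* Consider the orthogonal decompositions of $H_j$ with the following property: $\beta(xx'y)=0$ whenever $x$ and $x'$ lie in different summands and $y$ lies in a third summand or in some $H_l$ with $l\ne j$. For each $j$, choose one with the largest number of nonzero summands. Denote the nonzero summands of all the $H_j$ by $W_a$. These will be the blocks.

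A product of functions from two or three distinct blocks has mean zero. For $x\in W_a$ and $y\in W_b$ with $a\ne b$, apply (2.6) to $xy$ minus its projection on $W_a+W_b$. This shows that the blocks form a closed system.

Let $T_a(y)$ be the symmetric operator on $W_a$ that multiplies by $y$ and then projects on $W_a$. We have

$$xy=T_a(y)x+T_b(x)y,\qquad x\in W_a,\ y\in W_b,\ a\ne b. \tag{2.7}$$

The operators in $\bigcup_{b\ne a}T_a(W_b)$ act irreducibly on $W_a$. Otherwise an invariant subspace and its orthogonal complement would refine the chosen decomposition.

Let $a,b,c$ be distinct, $y\in W_b$ and $w\in W_c$. Multiply (2.7) by $w$ and project on $W_a$. The last term contributes nothing, so

$$T_a(w)T_a(y)=T_a(yw)=T_a(y)T_a(w)\ \in\ T_a(W_b)+T_a(W_c). \tag{2.8}$$

*Step 3. Blocks of dimension at least two come in pairs.* Call $b\neq a$ a *partner* of $a$ if $T_a(W_b)$ contains two operators that do not commute. If $b$ is not a partner, (2.8) shows that each member of $T_a(W_b)$ commutes with the whole irreducible family. Being symmetric, it is a scalar. Thus $a$ has a partner exactly when $\dim W_a\ge2$.

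The partner is unique. Suppose that $b$ and $c$ were distinct partners, and take $B,B_1\in T_a(W_b)$ with commutator $\Delta=[B,B_1]\ne0$. For $Z\in T_a(W_c)$, (2.8) gives $BZ=B'+Z'$ with $B'\in T_a(W_b)$ and $Z'\in T_a(W_c)$. Taking commutators with $B_1$ gives $\Delta Z=[B',B_1]$. Both $\Delta$ and $\Delta Z$ therefore commute with the algebra $\mathfrak C$ generated by $T_a(W_c)$. Hence

$$\Delta[Z,C]=0\qquad\text{for all }Z\in T_a(W_c),\ C\in\mathfrak C.$$

The ranges of the operators $[Z,C]$ span a nonzero subspace of $W_a$. It is invariant under $\mathfrak C$, because $C'[Z,C]=[Z,C'C]-[Z,C']C$. By (2.8) it is also invariant under $T_a(W_d)$ for $d\ne a,c$. It is thus all of $W_a$. This forces $\Delta=0$, a contradiction.

Partnership is mutual. For $x,x'\in W_a$ and $y,y'\in W_b$, expand both sides of $\langle xy,x'y'\rangle=\langle xy',x'y\rangle$ by (2.7). The result is

$$\langle[T_a(y),T_a(y')]x,x'\rangle=-\langle[T_b(x),T_b(x')]y,y'\rangle .$$

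Now let $a$ and $b$ be partners, and let $w$ belong to a third block $W_c$. Then $T_a(w)$ and $T_b(w)$ are scalars $\lambda_a$ and $\lambda_b$. For $y\in W_b$, (2.8) gives $T_a(yw)=\lambda_aT_a(y)$. On the other hand $yw\in\lambda_by+W_c$, so $T_a(yw)-\lambda_bT_a(y)$ is a scalar. Some $T_a(y)$ is not a scalar, and therefore $\lambda_a=\lambda_b$.

*Step 4. The tree.* Call a space a *unit* if it is a block of dimension one or the sum of two partners. By (2.7) and Step 3, for distinct units $U$ and $U'$ there are linear functionals $\psi$ on $U$ and $\chi$ on $U'$ such that

$$xy=\chi(y)\,x+\psi(x)\,y,\qquad x\in U,\ y\in U'.$$

Let $S(U)$ be the set on which some member of a basis of $U$ is nonzero. There are three cases.

1. If $\psi=\chi=0$, then $S(U)$ and $S(U')$ are disjoint.

2. If $\psi=0$ and $\chi\ne0$, every $y\in U'$ equals the constant $\chi(y)$ on $S(U)$. Thus $S(U)\subset S(U')$, and the inclusion is proper because every $y$ has mean zero. The case $\chi=0$, $\psi\ne0$ is symmetric.

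3. If neither functional vanishes, choose $x,y$ with $\psi(x)=\chi(y)=1$. Then $(x-1)(y-1)=1$. Any $x_0$ with $\psi(x_0)=0$ satisfies $x_0(y-1)=0$, and so is zero. Hence $U$ is a line, and similarly so is $U'$. Moreover $S(U)=S(U')$, and $1/x+1/y=1$ on this set.

Take the sets $S(U)$ as nodes. They are nested or disjoint. Each node belongs either to a single pair of partners or to a family of lines. The functions of a node are constant on every smaller node.

*Step 5. A pair gives a split node.* Let $U$ be a pair with $S(U)=A$, and let $\mathfrak A\subset\mathscr C$ be the algebra of polynomials without constant term in members of $U$. Its members vanish off $A$ and are constant on smaller nodes. If one of them is orthogonal to $1$ and to $U$, then by Step 4 it is orthogonal to every unit, and by (2.6) it is zero. Thus $\dim\mathfrak A\le\dim U+1$.

A finite dimensional algebra of real functions is spanned by indicators of disjoint sets. Here those sets partition $A$, and $U$ must be the whole subspace of $\mathfrak A$ with mean zero. Let $t_A$ label the sets.

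*Step 6. A family of lines gives an interlacing node.* Let $h$ span one of the lines belonging to $A$, and put $t=t_A=1/h$ on $A$. Let $\nu$ be the law of $t$ under $\beta(\cdot\mid A)$, with support $K$.

By case 3, the lines of the node are spanned by functions $1_A/(t-m_a)$ with distinct $m_a$. These functions are bounded and have mean zero. So the $m_a$ are zeros of $G_\nu$ lying in distinct gaps $I_a$. It remains to show that these gaps cover almost all of the convex hull of $K$.

By Lemma 2.2, each $F\in\mathscr F$ is a finite product of nonnegative factors $1+y$ taken from distinct blocks. On $A$, these factors behave as follows.

- Those of larger or disjoint nodes are constant.
- Those of the node $A$ have the form $(t-s_a)/(t-m_a)$ with $s_a\in\bar I_a$.
- The product of those of smaller nodes is one plus a sum of functions from their blocks. It therefore does not affect the integral over $A$ of a function of $t$.

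Repeated use of Lemma 2.3 now gives, for nonreal $z$,

$$\beta\Big(\frac{F1_A}{z-t}\Big)=\beta(F1_A)\,G_\nu(z)\prod_a\frac{z-s_a}{z-m_a}, \tag{2.9}$$

where all but finitely many $s_a$ equal $m_a$.

Take $z=\sqrt{-1}$. The argument of $z-s$ has derivative $(1+s^2)^{-1}$ in $s$. Hence all the numbers (2.9) lie in one closed sector with vertex $0$ and opening

$$\omega=\sum_a\int_{I_a}\frac{ds}{1+s^2}\le\pi .$$

The function $1_A/(z-t)=h/(zh-1)$ has real and imaginary parts in $\mathscr C$. For $x\in K$, apply (2.5) to $Q=\beta(\cdot\mid A\cap\{|t-x|<\delta\})$ and let $\delta\to0$. This shows that $1/(z-x)$ lies in the sector. Therefore

$$\omega\ge\int_{\inf K}^{\sup K}\frac{ds}{1+s^2}.$$

It follows that $K$ is Lebesgue null and that the $I_a$ are all its gaps.

*Step 7. The representation.* Assign to $j$ the blocks contained in $H_j$. By Lemma 2.2,

$$1+\eta_j=\prod_{j(W)=j}(1+\zeta_W),\qquad \zeta_W\in\bar D(W).$$

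The $\zeta_W$ can be chosen as Borel functions of $\eta_j$, since a continuous surjection between compact metric spaces has a Borel right inverse. Now (2.1) gives (2.4). ∎

On a finite space the result takes a sharper form.

COROLLARY 2.1. *Let $\mathscr X$ have $k\ge2$ points, all charged by $\beta$, and let the pieces be conjugate.*

(a) *The ranks add up to at most $k-1$. Equality holds if the support of the law of $P$ has an interior point in the simplex.*

(b) *If equality holds, then (2.4) holds for a tree system in which $\mathscr X$ is a node and every level set of every $t_A$ is a node or a single point. If $k-1$ pieces have positive rank, all the nodes can be taken to be interlacing.*

(c) *For every tree system as in* (b), *the map $(\zeta_W)\mapsto\prod(1+\zeta_W)\beta$ is a diffeomorphism of $\prod D(W)$ onto the open simplex.*

PROOF. The $H_j$ are orthogonal to each other and to $1$. By (2.1), $P$ lies in a polynomial image of the compact set $\prod\bar D(H_j)$, whose dimension is the sum of the ranks. This gives (a).

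Suppose equality holds. Then $1$ and the $H_j$ span all functions, so (2.2) implies (2.3). By Lemma 2.2, $\mathscr F$ contains every density. Thus (2.5) holds and the preceding proof applies.

The blocks of a node $A$ have total dimension one less than the number of values of $t_A$. Adjoin $\mathscr X$ and the singletons to the tree. The number of values of $t_A$ is at most the number of children of $A$. The number of children minus one, summed over all internal vertices, is $k-1$. Equality of dimensions therefore forces the stated form. If there are $k-1$ positive ranks, each equals one, so no block has a partner. This proves (b).

Part (c) follows from Lemma 2.2 and the same count. ∎

REMARK 2.1. The factors in (2.4) have a direct meaning when $P(A)>0$. At an interlacing node, $1+\zeta_W=(t_A-s)/(t_A-m)$ on $A$. Passing to the limit in (2.9) shows that $s$, when it is inside its gap, is a zero of the Cauchy transform of the law of $t_A$ under $P(\cdot\mid A)$.

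At a split node with blocks $W$ and $W'$, that law has density $(1+\zeta_W)(1+\zeta_{W'})$ with respect to the law of $t_A$ under $\beta(\cdot\mid A)$. If the factors are positive, then $(1+y)/(1+\zeta_W)$ has mean one under $P(\cdot\mid A)$ for every $y\in W$. By Jensen's inequality, $\zeta_W$ maximizes the expected log likelihood in the linear family $1+D(W)$.

REMARK 2.2. For a single interlacing node with values $t_1<\dots<t_k$, the coordinates are

$$p_i=\frac{\prod_{j=1}^{k-1}(t_i-s_j)}{\prod_{l\ne i}(t_i-t_l)},\qquad t_j<s_j<t_{j+1}. \tag{2.10}$$

Formula (1.1) is the case $t=(-1,0,1)$. Neutrality to the right is a limiting case. If $t_i=-\varepsilon^i$ and $\varepsilon\to0$ with $p$ fixed, then $1-s_j/t_j$ tends to $p_j/(p_j+\dots+p_k)$.

**3. Interlacing processes in the real case.** Let $K\subset\mathbb R$ be a compact Lebesgue null set with at least two points. Let $a=\min K$, and let $(a_j,b_j)$, $j=1,2,\dots$, be its gaps. The next statement is a case of the Markov–Krein correspondence. We include a proof.

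LEMMA 3.1. *For each $s\in\prod_j[a_j,b_j]$ there is a unique probability $P_s$ on $K$ with*

$$G_{P_s}(z)=\frac1{z-a}\prod_j\frac{z-s_j}{z-b_j},\qquad z\notin K. \tag{3.1}$$

*On the $j$th gap, $G_{P_s}(z)$ has the sign of $s_j-z$. The map $s\mapsto P_s$ is a homeomorphism onto the set of all probabilities on $K$ with the weak topology.*

PROOF. Stop the product at $j=N$. Each $s_j$ lies between $b_j$ and its predecessor in $\{a,b_1,\dots,b_N\}$. By (2.10) the residues are nonnegative, and their sum is one. So the partial product is the Cauchy transform of a probability on $K$.

Since $\sum(b_j-a_j)<\infty$, the product converges locally uniformly off $K$, uniformly in $s$. The probabilities on $K$ form a weakly compact set and are determined by their Cauchy transforms. This gives existence, uniqueness and continuity.

On the $j$th gap, the product of all factors other than the $j$th is positive. This gives the assertion about signs, and hence injectivity.

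The image is compact, so it suffices to show that it contains every $Q$ with finitely many atoms $x_1<\dots<x_r$ in $K$. Let $y_i\in(x_i,x_{i+1})$ be the zeros of $G_Q$. For nonreal $z$,

$$(z-a)G_Q(z)=\exp\int_E\frac{du}{z-u},\qquad E=(a,x_1)\cup\bigcup_i(y_i,x_{i+1}).$$

Here $E$ is the part of $(a,\infty)$ where $G_Q<0$. It meets the $j$th gap in an interval $(s_j,b_j)$, possibly empty. Since $K$ is null, the integral is the sum of the integrals over these intervals. This is (3.1). ∎

DEFINITION 3.1. Let $S_1,S_2,\dots$ be independent, where $S_j$ has a law $\mu_j$ on $[a_j,b_j]$ that charges the open gap. Then $P=P_S$ is the *interlacing process* on $K$ with parameters $(\mu_j)$.

Write $m_j\in(a_j,b_j)$ for the mean of $S_j$ and $\sigma_j^2$ for its variance.

PROPOSITION 3.1. *Let $P$ be an interlacing process.*

(a) *Its mean is $\beta=P_m$, and for every finite $J$,*

$$E[P\mid S_j,\ j\in J](dx)=\prod_{j\in J}\frac{x-S_j}{x-m_j}\,\beta(dx). \tag{3.2}$$

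*Thus the $S_j$ are conjugate pieces of rank at most one.*

(b) *If each $\mu_j$ has support $[a_j,b_j]$, every probability on $K$ is in the weak support of $P$.*

(c) *If $\sum_j\sigma_j^2/(x-m_j)^2<\infty$ for $\beta$-almost every $x$, then almost surely $P\ll\beta$, with density $\prod_j(x-S_j)/(x-m_j)$.*

PROOF. By independence and uniform convergence, taking the conditional expectation of (3.1) replaces $S_j$ by $m_j$ for $j\notin J$. Lemma 2.3 then gives (a). Part (b) follows from Lemma 3.1.

For (c) we use a martingale argument like that of Kraft (1964). When the series converges, the partial products at $x$ form a martingale with mean one and second moments $\prod_{j\le N}(1+\sigma_j^2/(x-m_j)^2)$, which are bounded. Their limit $f(x)$ therefore has mean one. By (3.2) and Fatou's lemma, $P(B)\ge\int_Bf\,d\beta$ almost surely. The two sides have the same expectation, so they are equal almost surely. Let $B$ run through a countable generating field. ∎

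By (a) and (b), interlacing nodes with infinitely many blocks do occur under the hypotheses of Theorem 2.1, with $\mathscr C$ the continuous functions on $K$.

EXAMPLE 3.1. Let $K$ be the Cantor set and $\beta$ the Cantor measure, with distribution function $\kappa$. For large $n$, the mass within distance $3^{-n}$ of a given endpoint of a gap is $2^{-n}$. Hence $G_\beta$ runs from $+\infty$ to $-\infty$ across each gap and has a zero $m_j$ there.

Choose $\mu_j$ with mean $m_j$, full support and $\sigma_j\le2^{-j}\operatorname{dist}(m_j,K)$. The map $\kappa:K\to[0,1]$ is continuous and onto, and it is one to one off a countable set. Let $t(x)$ be the least point of $K$ at which $\kappa$ equals $x$.

Then $P\kappa^{-1}$ is a random probability on $[0,1]$. It has uniform mean and full weak support, and its Lebesgue density is

$$\prod_j\frac{t(x)-S_j}{t(x)-m_j}.$$

EXAMPLE 3.2. Keep $K$ and $\beta$. Choose $\mu_j$ with mean $m_j$, full support, no mass at the endpoints, and $\mu_j\{m_j\}\ge1-2^{-j}$. Almost surely only finitely many $S_j$ differ from $m_j$, so $dP/d\beta$ is a rational function that is positive on $K$. Also $P=\beta$ with positive probability.

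*There is no Borel set $A$ with $0<\beta(A)<1$ for which $P(A)$ is independent of $P(\cdot\mid A)$.*

Indeed, the event $P(\cdot\mid A)=\beta(\cdot\mid A)$ has positive probability. On this event the rational density is constant on an infinite set, so $P=\beta$. Independence would therefore make $P(A)$ almost surely constant. By (3.2) with $J=\{j\}$, the Cauchy transform of $\beta(\cdot\mid A)$ would then vanish at every $m_j$. Lemma 3.1 would give $\beta(\cdot\mid A)=\beta$, which is false.

Consequently neither $P$ nor $P\kappa^{-1}$ is tailfree for any tree of partitions, and neither is neutral to the right or to the left.

**4. The posterior distribution of interlacing processes.** Definition 2.1 concerns a single observation. For pieces of finite rank, this already determines the posterior for every sample size.

THEOREM 4.1. *Let the pieces be conjugate and of finite rank. Given $X_1,\dots,X_n$, they are almost surely independent, and the law of $V_j$ is proportional to*

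$$\prod_{i=1}^n\big(1+\eta_j(v;X_i)\big)\,\mu_j(dv), \tag{4.1}$$

*where $\eta_j(v;\cdot)$ is the value of $\eta_j$ when $V_j=v$.*

PROOF. Fix versions of the bases in Lemma 2.1, and fix $N$. Put $F=\prod_{j\le N}(1+\eta_j)$. Let $R$ be the random probability obtained by integrating $V_1,\dots,V_N$ out of $P$.

By (2.1) and martingale convergence, for every bounded $f$, almost surely

$$Rf=\lim_M\beta\Big(f\prod_{N<j\le M}(1+\eta_j)\Big),\qquad Pf=\lim_M\beta\Big(fF\prod_{N<j\le M}(1+\eta_j)\Big).$$

Now $F$ is a random linear combination of finitely many fixed bounded functions. Hence $Pf=R(fF)$, and so $P=FR$ almost surely.

Since $R$ is independent of $V_1,\dots,V_N$, the joint law of these pieces and the sample is

$$\prod_{j\le N}\Big[\prod_{i\le n}\big(1+\eta_j(v_j;x_i)\big)\,\mu_j(dv_j)\Big]\;E\prod_{i\le n}R(dx_i).$$

This gives the assertion for $V_1,\dots,V_N$, and $N$ is arbitrary. ∎

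COROLLARY 4.1. *The posterior of an interlacing process is the interlacing process with parameters*

$$\mu_j^{(n)}(ds)=\frac{\prod_{i\le n}|X_i-s|\,\mu_j(ds)}{\int\prod_{i\le n}|X_i-u|\,\mu_j(du)}. \tag{4.2}$$

*The Bayes estimate $E[P\mid X_1,\dots,X_n]$ is $P_{m^{(n)}}$, where $m_j^{(n)}$ is the mean of (4.2).*

PROOF. By (3.2), $1+\eta_j(s;x)=|x-s|/|x-m_j|$ on $K$. Apply Theorem 4.1 and then Proposition 3.1(a). ∎

The denominator in (4.2) is positive for every sample in $K$. The formula therefore specifies a version of the posterior everywhere, and the next result refers to this version.

THEOREM 4.2. *Suppose that each $\mu_j$ has support $[a_j,b_j]$. Let $x_1,x_2,\dots$ be points of $K$ whose empirical distributions $Q_n$ converge weakly to $Q$. Then the posterior probability of every weak neighborhood of $Q$ tends to one. In particular, the posterior is almost surely consistent under independent sampling from any probability on $K$.*

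PROOF. Write $Q=P_{s^*}$. By Lemma 3.1 it is enough to show that $\mu_j^{(n)}$ concentrates at $s_j^*$ for each $j$.

On the gap, the logarithm of $\prod_i|x_i-s|$ has derivative $nG_{Q_n}(s)$, which is decreasing in $s$. Suppose $s_j^*<u<u'<u''<b_j$. Then $G_{Q_n}(u)\to G_Q(u)<0$. So for some $c>0$ and all large $n$, the derivative is at most $-cn$ on $[u,b_j)$. Hence

$$\mu_j^{(n)}[u'',b_j]\le\frac{e^{-cn(u''-u')}}{\mu_j[u,u']}\to0 .$$

The same argument applies to the left of $s_j^*$. ∎

For the priors on $[0,1]$ in Examples 3.1 and 3.2, use (4.2) with $t(X_i)$ in place of $X_i$. Since $\kappa$ is continuous and $\kappa(t(x))=x$, these priors are weakly consistent at every distribution on $[0,1]$.

REMARK 4.1. Censoring singles out Doksum's class. Let $\mathscr X=\{1,\dots,k\}$ and let every $p_i=P\{i\}$ be almost surely positive. Suppose that the pieces are conjugate, and that they are also independent given each event $\{X_1\ge i\}$.

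Then every $p_i$ and every tail sum is a product of functions of single pieces. The same is true of $u_i=p_i/(p_i+\dots+p_k)$ and of $1-u_i$, for $i<k$. So the pieces are conjugate for the two-point probability $(u_i,1-u_i)$. By Corollary 2.1(a) and (2.1), $u_i$ depends on at most one piece. If $k-1$ pieces have positive rank for $P$, the $u_i$ must use distinct pieces, and $P$ is neutral to the right.

EXAMPLE 4.1. After one observation $x$, the zeros of the Bayes estimate are

$$m_j^{(1)}=m_j-\frac{\sigma_j^2}{x-m_j}.$$

Each zero is pushed away from the observation by an amount inversely proportional to its distance. The update thus depends on the position of $x$, as Doksum asked for in the discussion following his Corollary 2.1.

The random mean also has a simple law. Expanding (3.1) at infinity gives

$$\int x\,P(dx)=a+\sum_j(b_j-S_j).$$

Its prior and posterior distributions are therefore convolutions of explicit one-dimensional laws. Its Bayes estimate under squared error is $a+\sum_j(b_j-m_j^{(n)})$.
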